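# Randomized Power and the Limits of Spectrum Coordination in Energy Efficient Cognitive Radio Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haddad, Hayel and Habachi showed that a primary user (PU) and a secondary user (SU) who maximize energy efficiency in hierarchical order usually choose different carriers. Their PU commits to a deterministic power. We determine how far the worst-case performance improves when the PU commits to a random power. The SU knows its law but not its current value, and users maximize expected utility.

For the standard efficiency function $(1-e^{-x})^M$, the deterministic equilibrium can leave both users only a fraction $(\ln M)^{-(1+o(1))M}$ of their stand-alone efficiencies. We construct a two-level policy that secures the PU a fraction $(1+o(1))/\ln M$ for all channel gains, and we prove a matching converse. For $M=100$, the PU's best guarantee rises from below $10^{-83}$ to between $0.130$ and $0.134$. Outcomes that keep the users on different carriers give no positive guarantee. With two carriers, the price of anarchy becomes $(1+o(1))\ln^2M\,\ln\ln M$.

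The guarantee disappears with two or more SUs. Suppose all users prefer one carrier by a factor $r$ and there is a spare carrier for each SU. Then the PU's best fraction is $\Theta(\ln r/r)$. Private recommendations raise it to between $r^{-1/2-\eta}$ and $r^{-1/2+\eta}$, for any $\eta>0$, once $M$ and then $r$ are large enough.

## I. Introduction

Battery-powered terminals that share spectrum care about the number of bits delivered per joule. Goodman and Mandayam [2] turned this criterion into a power control game. Meshkati *et al.* [3] extended it to several carriers, where a pure Nash equilibrium may fail to exist. Lasaulce *et al.* [4] introduced a leader into the single-carrier game.

Haddad, Hayel and Habachi [1] let a PU lead an SU over two carriers. They found that the users usually separate, a property they call *spectrum coordination*. They also argued that the SU need only detect which carrier is occupied, without measuring the PU's power. The most complete sequel known to us is [5], which solves the two-user game for any number of carriers and gives gain-dependent bounds on its inefficiency. Algorithms for more users appear in [6]. In all these hierarchical models the leader's power is deterministic. Other routes to efficiency include repeated play [7] and correlated equilibria [8].

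The sensing model of [1] suggests a question. If the SU detects only the PU's presence, what can the PU gain by varying its power from slot to slot?

Suppose both users strongly prefer the same carrier. A deterministic PU must leave it, spend enough power to expel the SU, or be drowned out. Now let the PU fall almost silent in a few randomly chosen slots. An SU that counts bits per joule then prefers to transmit weakly and succeed in those slots alone. The PU can overpower this weak signal in all the other slots, at a cost that does not depend on the SU's channel.

Several ingredients come from elsewhere. Commitment to mixed and correlated strategies is developed in [9]–[11], and its value can be unbounded in general games [12]. Random on-off power is studied for Poisson networks in [13]. Our uniform deterrent resembles the equilibrium bids of an all-pay auction [14], and our chain of private recommendations resembles the electronic mail game [15]. To our knowledge, the bounds below are new.

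We make three contributions.

- With one SU, we give a two-level policy with a gain-independent guarantee. We also prove that no commitment guarantees more than $1/(1+\gamma^*)$, where $\gamma^*>1$ is the target signal-to-interference-plus-noise ratio (SINR). For the standard efficiency function the bounds agree asymptotically.
- We show that optimal commitment abandons spectrum coordination when both users strongly prefer one carrier. For two carriers and the standard function, we find the exact asymptotics of the SU's guarantee and of the price of anarchy.
- With several SUs and the standard function, we show that no positive guarantee exists. For $M\ge9$ this holds even with private recommendations, and the optimal decay exponent then tends to $1/2$ as $M\to\infty$.

Sections II–IV set up the model. Section V bounds the PU's guarantee, Section VI treats coordination, and Section VII treats several SUs. Sections VIII and IX discuss implementation and numerical values, and Section X concludes. The longer proofs are in the Appendix.

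## II. The System Model

User $1$ is the PU and users $2,\dots,N+1$ are SUs. They transmit to one receiver over $K\ge2$ carriers in synchronous slots. The setting of [1] is $N=1$, $K=2$. We take $N=1$ except in Section VII.

User $n$ has gain $g_{nk}>0$ and transmit power $p_{nk}\ge0$ on carrier $k$. The noise power is $\sigma^2$, and, as in [1], there is no power cap. Put
$$y_{nk}=\frac{g_{nk}p_{nk}}{\sigma^2},\qquad Z_{nk}=1+\sum_{m\ne n}y_{mk},\qquad w_{nk}=\frac{g_{nk}}{\max_j g_{nj}}.$$
The SINR is $y_{nk}/Z_{nk}$. From now on, "power" means the normalized received power $y_{nk}$.

For $r>1$, let $G_r$ denote the network in which every user has $w_{n1}=1$ and $w_{nk}=1/r$ for $k\ge2$.

## III. The Energy Efficiency Framework

The utility of user $n$ in a slot is that of [1]:
$$u_n=R_n\,\frac{\sum_k f(y_{nk}/Z_{nk})}{\sum_k p_{nk}},\tag{1}$$
where $R_n$ is its rate. A silent user gets $0$.

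**Standing assumption.** The function $f:[0,\infty)\to[0,1)$ is continuous and increasing. The ratio $f(x)/x$ tends to $0$ as $x\to0$, strictly increases up to a point $\gamma^*>1$, and strictly decreases afterwards.

Define
$$\lambda=\frac{\gamma^*}{f(\gamma^*)},\qquad \Lambda=1+\lambda,\qquad \psi(x)=\frac{\lambda f(x)}x,\qquad h(y,z)=\frac{\lambda f(y/z)}{y}=\frac{\psi(y/z)}{z},$$
with $\psi(0)=h(0,z)=0$. Thus $\psi\le\psi(\gamma^*)=1$, and $h$ is nonincreasing in $z$.

Alone in the network, user $n$ would obtain $U_n=R_n\max_k g_{nk}/(\lambda\sigma^2)$. Its *normalized utility* $v_n=u_n/U_n$ is a convex combination of single-carrier terms:
$$v_n=\sum_k \frac{p_{nk}}{\sum_jp_{nj}}\;w_{nk}\,h(y_{nk},Z_{nk}).\tag{2}$$
The definitions give
$$h(y,z)\le\min\Big\{\frac1z,\frac\lambda y\Big\}\le\frac{\Lambda}{y+z},\tag{3}$$
$$h(\gamma^*t,z)\ge\frac1t\ \text{ if } z\le t,\qquad h(cy,cz)=\frac{h(y,z)}c .\tag{4}$$

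The *standard function* is $f_M(x)=(1-e^{-x})^M$, where $M\ge2$ is the packet length. Put $J=\lambda\int_0^\infty f(x)x^{-2}dx$. Appendix A checks that $f_M$ satisfies the standing assumption, that $J<\infty$, and that, as $M\to\infty$,
$$\gamma^*\sim\lambda\sim\ln M,\qquad \psi(1)\to0,\qquad J\le1+o(1).\tag{5}$$

## IV. The Game Theoretic Framework

The PU commits to a probability law for its power vector. The SU knows this law and chooses its own vector without seeing the current draw. Write $\bar v_n=\mathbb E v_n$.

**Definition 1 (Randomized Stackelberg equilibrium).** An *outcome* is a law for the PU's vector together with a vector of the SU that maximizes $\bar v_2$. Let $V_1$ be the supremum of $\bar v_1$ over outcomes. An *$\varepsilon$-equilibrium* is an outcome with $\bar v_1\ge V_1-\varepsilon$. Let
$$V_2=\lim_{\varepsilon\downarrow0}\ \inf\{\bar v_2:\ \text{the outcome is an $\varepsilon$-equilibrium}\}.$$
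The *guarantee* $\rho_n$ of user $n$ is the infimum of $V_n$ over all channel gains.

The *price of anarchy* is the supremum, over gains, of the largest possible $u_1+u_2$ divided by the worst expected total utility of an $\varepsilon$-equilibrium, as $\varepsilon\downarrow0$. An outcome is *coordinated* if, almost surely, no carrier is used by both users.

Restricting the PU to deterministic vectors gives the game of [1], [5]. We mark its quantities by "det".

## V. The Guarantee of the Primary User

### A. The secondary user's response

The following extends the best response of [3] to random interference.

**Proposition 1.** *Let SU $n$ face random levels $Z_{nk}\ge1$, and put $H_k(y)=\mathbb E\,h(y,Z_{nk})$. A best response exists. If $(y_{nk})_k$ is one, with expected normalized utility $s$, then:*

1. *$w_{nk}H_k(y)\le s$ for all $k$ and $y$, with equality at $y=y_{nk}$ whenever $y_{nk}>0$;*
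2. *if $y_{nk}>0$ and $Z_{nk}\ge m$ almost surely, then $y_{nk}\ge\gamma^*m$;*
3. *if $w_{nk}=1$, then $\mathbb P(Z_{nk}\le t)\le st$ for all $t>0$.*

*Proof.* Each $H_k$ is continuous, is positive on $(0,\infty)$, and vanishes at $0$ and at infinity. It therefore has a maximum. By (2), the optimal utility is $\max_{k,y}w_{nk}H_k(y)$, and every carrier in use must attain it. This proves existence and item 1. If $Z_{nk}\ge m$, then $H_k$ strictly increases on $[0,\gamma^*m]$, which gives item 2. For item 3, (4) gives $s\ge H_k(\gamma^*t)\ge\mathbb P(Z_{nk}\le t)/t$. ∎

Let $\delta(x)=x(1-\ln x)$ for $0<x\le1$, and $\delta(x)=1$ for $x>1$. If $\mathbb P(Z\le t)\le st$ for all $t$, then for every $c>0$,
$$\mathbb E\min\{1,c/Z\}=\int_0^1\mathbb P(Z\le c/u)\,du\le\delta(cs).\tag{6}$$
Suppose that $Z_{n1}$ has this property for some SU $n$. Since $y_{11}+Z_{11}\ge Z_{n1}$, (3) and (6) give
$$\mathbb E\,h(y_{11},Z_{11})\le\delta(\Lambda s).\tag{7}$$
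If also $w_{1k}\le1/r_1$ for $k\ge2$, then (2) yields
$$\bar v_1\le 1/r_1+\delta(\Lambda s).\tag{8}$$
Thus a carrier that has been made unattractive to an SU is also poor for the PU.

### B. The deterministic benchmark

Let $B=\max_{q\ge0}h\big(q,1+\gamma^*(1+q)\big)$. This is the most that a deterministic PU can obtain on a shared carrier. The next statement is essentially a consequence of [5, Prop. 3]. Appendix B gives a direct proof.

**Proposition 2.** *We have $\rho_1^{\rm det}=B\le\lambda f(1/\gamma^*)$ and $\rho_2^{\rm det}\le B$. In $G_r$ with $1+\gamma^*\le r\le1/B$,*
$$V_1^{\rm det}=\psi(r-1)\le\Lambda/r,\qquad V_2^{\rm det}\le1/r.$$
*For $f=f_M$, $B=(\ln M)^{-(1+o(1))M}$.*

### C. The two-level policy

Call $b>\gamma^*$ a *ceiling* if $\psi(b)\le1-\psi(1)$. Since $\psi(b)\le\lambda/b$, the number $b_0=\lambda/(1-\psi(1))$ is always a ceiling.

**Proposition 3.** *Let $b$ be a ceiling, let $z>\lambda$, and put $a=1/(z+1-\lambda)$. Then every maximizer of*
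$$H(y)=a\,h(y,1)+(1-a)\,h(y,z)$$
*lies in $[\gamma^*,b)$, and the maximum exceeds $a$.*

*Proof.* The function $H$ strictly increases on $[0,\gamma^*]$, and $H(\gamma^*)>a$. Note that $(1-a)/z=a(1-\lambda/z)\le a$. For $b\le y\le z$,
$$H(y)\le a\psi(b)+\frac{1-a}{z}\psi(1)\le a.$$
For $y\ge z$, (3) gives $H(y)\le a\lambda/z+(1-a)/z=a$. ∎

**Proposition 4 (First main result).** *Let $b$ be a ceiling such that $q=\gamma^*(1+b)$ exceeds $\lambda-1$, for instance $b=b_0$. Put $a=1/(q+2-\lambda)$. Let the PU be silent with probability $a$, and otherwise use power $q$ on its best carrier. Then, for all gains and every best response of the SU,*
$$\bar v_1\ge\frac{1-a}{1+b},\qquad \bar v_2\ge a.$$
*Moreover,*
$$\frac{1-a}{1+b}\le\rho_1\le\frac1{1+\gamma^*}.\tag{9}$$
*For $f=f_M$, it follows that $\rho_1=(1+o(1))/\ln M$.*

*Proof.* Let $k$ be the PU's carrier. Apply Proposition 3 with $z=1+q$. By Proposition 1, every best response has $y_{2k}<b$. By (4), the PU obtains at least $1/(1+b)$ whenever it transmits. The SU can obtain more than $a$ on its own best carrier if that carrier is $k$, and $1$ otherwise.

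For the converse, take any outcome of $G_r$. If $y_{21}>0$, then $y_{21}\ge\gamma^*$, so (2) and (3) give $\bar v_1\le\max\{1/(1+\gamma^*),1/r\}$. If $y_{21}=0$, then $\bar v_2\le1/r$, so (8) gives $\bar v_1\le1/r+\delta(\Lambda/r)$. Letting $r\to\infty$ proves (9).

For $f_M$, (5) gives $b_0\sim\ln M$ and $a\sim1/\ln^2M$. ∎

## VI. Spectrum Coordination

### A. The cost of coordination

In this subsection carrier 1 is best for both users, and $r_n=1/\max_{k\ge2}w_{nk}$.

**Proposition 5.**

*(a) Every coordinated outcome, and every outcome with $y_{21}=0$, satisfies $\bar v_1\le1/r_1+\delta(\Lambda/r_2)$.*

*(b) Suppose $J<\infty$, and put $A=Jr_2$. Let the PU use only carrier 1, with power uniform on $[0,A]$. Then every best response avoids carrier 1, and $\bar v_1\ge(\gamma^*/A)\ln(A/\gamma^*)$.*

*Proof.* (a) If $y_{21}=0$, then $\bar v_2\le1/r_2$ and (8) applies. If $y_{21}>0$ and the outcome is coordinated, the PU never uses carrier 1, so $\bar v_1\le1/r_1$.

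(b) The substitution $x=y/z$ gives
$$H_1(y)=\frac{\lambda}{Ay}\int_1^{1+A}f(y/z)\,dz<\frac JA=\frac1{r_2}.$$
The SU therefore prefers its second-best carrier. The PU obtains $A^{-1}\int_0^A\psi(x)\,dx$, and $\psi(x)\ge\gamma^*/x$ for $x\ge\gamma^*$. ∎

The deterministic deterrent of [1] has power $r_2-1$ and is worth $\Theta(1/r_2)$. When $J<\infty$, Proposition 5 shows that the best coordinated outcome of $G_r$ is worth $\Theta(\ln r/r)$. So randomization gains only a logarithmic factor if coordination is kept.

**Corollary 1.** *With $a,b$ as in Proposition 4, suppose $1/r_1+\delta(\Lambda/r_2)<(1-a)/(1+b)$. For all small $\varepsilon$, in every $\varepsilon$-equilibrium both users transmit on carrier 1 with probability at least*
$$(1+\gamma^*)\Big(\frac{1-a}{1+b}-\frac1{r_1}-\varepsilon\Big)>0.$$

*Proof.* Propositions 4 and 5(a) exclude $y_{21}=0$, so $y_{21}\ge\gamma^*$. Then (2) and (3) give $\bar v_1\le1/r_1+\mathbb P(y_{11}>0)/(1+\gamma^*)$. ∎

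### B. The guarantee of the secondary user

An optimizing PU need not use the two-level policy. It may prefer to expel the SU. The next result measures the greatest harm this can do.

**Proposition 6 (Second main result).** *Let $K=2$ and $f=f_M$. As $M\to\infty$,*
$$\rho_2=\frac{1+o(1)}{\ln^2M\,\ln\ln M},$$
*and the price of anarchy is $(1+o(1))\ln^2M\,\ln\ln M$. In the deterministic game the price of anarchy is at least $1/B=(\ln M)^{(1+o(1))M}$.*

Appendix C contains the proof.

## VII. Several Secondary Users

Let $N\ge2$ and $K\ge N+1$, and consider $G_r$. We compare two kinds of commitment.

- In an *independent outcome*, the PU commits to a law and the SUs play a mixed Nash equilibrium against it. All users randomize independently.
- In a *mediated outcome*, the PU commits to a joint law of all the power vectors and privately tells each SU its own vector [11]. Almost surely, that vector must be a best response conditional on the recommendation.

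Let $V^{\rm ind}(r)$ and $V^{\rm med}(r)$ be the corresponding suprema of $\bar v_1$. With a single SU, mediation would add nothing, because conditioning on the recommendation gives an outcome in the sense of Definition 1.

**Proposition 7 (Third main result).** *Let $f=f_M$, $N\ge2$ and $K\ge N+1$.*

*(a) For $M\ge2$,*
$$\frac{\gamma^*}{Jr}\ln\frac{Jr}{\gamma^*}\le V^{\rm ind}(r)\le\frac1r+\delta\Big(\frac\Lambda r\Big).$$
*Hence $V^{\rm ind}(r)=\Theta(\ln r/r)$ as $r\to\infty$.*

*(b) For $M\ge9$, put*
$$\theta=\ln\frac M3,\qquad \beta=1+\frac{\ln(16\lambda)}{\ln\theta},\qquad s_r=\frac1r+4\lambda\Big(\frac{4N}r\Big)^{1/\beta}.$$
*In every mediated outcome, each SU has $\bar v_n\le s_r$, and the PU has $\bar v_1\le1/r+\delta(\Lambda s_r)$.*

*(c) For every $\eta>0$ there is $M_0(N,\eta)$ such that, for each $M\ge M_0$ and all sufficiently large $r$,*
$$r^{-1/2-\eta}\le V^{\rm med}(r)\le r^{-1/2+\eta}.$$

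Appendix D contains the proof. The construction for (c) arranges the SUs on a geometric ladder of powers. An SU does not know whether it is one rung above the others or one rung below the strongest user. It therefore faces the two-level interference of Proposition 3.

Each rung multiplies the power by $\Theta(\ln M)$ and the probability by $\Theta(\ln^2M)$, which produces the square root. The proof of (b) shows that no mediated outcome can climb substantially faster.

## VIII. Implementation Issues

We return to one SU and the policy of Proposition 4.

### A. Spectrum sensing

If the SU can measure the current slot's power before choosing its own, randomization brings nothing. The presence detection proposed in [1] does not prevent the gain.

Replace silence by a power $\tau>0$, and replace $q$ by $q_\tau=q+\tau(1+q)$. The PU is then always present on the same carrier, so an ideal presence detector reveals nothing. Both values of $Z_{2k}$ are multiplied by $1+\tau$, so (4) and Proposition 3 give $y_{2k}<(1+\tau)b$. Since $q_\tau\ge\gamma^*(1+(1+\tau)b)$,
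$$\bar v_1\ge(1-a)\gamma^*/q_\tau,\qquad \bar v_2\ge a/(1+\tau).$$
These bounds tend to those of Proposition 4 as $\tau\to0$.

### B. Learning

The PU needs only its own gains. Fix all gains and let the PU draw its power independently in each slot.

The closed set $\{y_{2k}\ge b\}$ contains no best response. On this set $\bar v_2$ is continuous and vanishes at infinity, so it stays below the optimum by a fixed gap. Hence any learning rule whose time-averaged expected utility tends to the SU's optimum visits this set in a vanishing expected fraction of slots. The PU keeps its guarantee in the long run.

### C. Long-run bits per joule

One may instead evaluate the PU by expected throughput divided by expected transmit power. Silent slots then cost nothing, and the two-level policy gives a fraction at least $1/(1+b)$.

The converse in (9) also survives. In $G_r$, the bound for $y_{21}>0$ holds slot by slot. If $y_{21}=0$, Proposition 1 gives $\mathbb P(1+y_{11}\le r/2)\le1/2$. Then $\mathbb Ey_{11}\ge(r-2)/4$, and for $r>2$ the fraction is at most $4K\lambda/(r-2)$.

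The PU's guarantee under this criterion therefore lies between $1/(1+b)$ and $1/(1+\gamma^*)$. Sections VI and VII concern expected utility only.

## IX. Numerical Illustration

We evaluate the bounds at $M=100$, the value used in [1]. Here $\gamma^*\approx6.4746$, $\lambda\approx7.555$ and $\psi(1)<10^{-18}$.

On $[6.476,6.48]$ we have $(\ln\psi)'(x)=M/(e^x-1)-1/x<-8\cdot10^{-5}$. Hence $b=6.48$ is a ceiling. This gives $q\approx48.43$ and $a\approx0.0233$, so
$$\rho_1^{\rm det}<10^{-83},\qquad 0.1305\le\rho_1\le0.1338 .$$
Silence in about $2.3\%$ of the slots thus comes within $2.5\%$ of the best possible guarantee. The table compares normalized utilities in $G_r$.

| $r$ | Deterministic PU | Deterministic SU | Two-level PU | Two-level SU |
|---|---|---|---|---|
| $60$ | $0.128$ | $0.0167$ | $\ge0.130$ | $\ge0.023$ |
| $10^3$ | $0.0076$ | $0.001$ | $\ge0.130$ | $\ge0.023$ |
| $10^4$ | $0.00076$ | $0.0001$ | $\ge0.130$ | $\ge0.023$ |

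Corollary 1 rules out coordination whenever $r_1\ge16$ and $r_2\ge700$. By contrast, the deterministic equilibrium of [5, Prop. 3] shares a carrier only if $r_2>1+\gamma^*$ and $B\ge\max\{1/r_1,\psi(r_2-1)\}$. This requires both ratios to exceed $10^{83}$.

These gains concern strongly frequency-selective channels. With two carriers and i.i.d. Rayleigh fading, the users have a common best carrier with $r_1\ge16$ and $r_2\ge700$ with probability $2/(17\cdot701)\approx1.7\cdot10^{-4}$. We do not claim a large average gain under that fading law.

## X. Conclusion

When both users strongly prefer one carrier, the spectrum coordination of [1] depends on the PU's power being deterministic. For the standard efficiency function, two power levels raise the PU's guarantee from superexponentially small in $M$ to the asymptotically optimal $1/\ln M$. A second SU removes every gain-independent guarantee. We have determined the decay exponent under mediation only in the limit of long packets, and its value for fixed $M$ remains open.

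## Appendix

### A. Properties of the standard function

The derivative of $f_M(x)/x$ has the sign of $1+Mx-e^x$. This function is strictly concave, vanishes at $0$, is positive at $1$, and tends to $-\infty$. It therefore has a unique positive zero $\gamma^*>1$. Also $f_M(x)\le x^2$, so the standing assumption holds and $J<\infty$.

From $\gamma^*=\ln(1+M\gamma^*)$ we get $\gamma^*>\ln M$ and $\gamma^*\sim\ln M$. Bernoulli's inequality gives $f_M(\gamma^*)\ge1-1/\gamma^*$, so $\lambda\sim\gamma^*$. Hence $\psi(1)=\lambda(1-1/e)^M\to0$.

Fix $\eta\in(0,1)$. For large $M$, split the integral defining $J$ at $1$ and at $(1-\eta)\ln M$. This gives
$$J\le\lambda\Big[(1-1/e)^{M-2}+e^{-M^\eta}+\frac1{(1-\eta)\ln M}\Big].$$
Since $\eta$ is arbitrary, $J\le1+o(1)$. ∎

### B. Proof of Proposition 2

Against a deterministic PU, Proposition 1 gives $y_{2k}\in\{0,\gamma^*(1+y_{1k})\}$. The PU therefore obtains at least $B$ by using a maximizing $q$ on its best carrier.

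Consider $G_r$ with $r\ge1+\gamma^*$. Note that $\psi(r-1)\ge\gamma^*/(r-1)>1/r$.

- If $y_{21}>0$, then $v_1\le\max\{B,1/r\}$.
- If $y_{21}=0$, then $1/(1+y_{11})\le v_2\le1/r$. Hence $y_{11}\ge r-1$ and $v_1\le\psi(r-1)$. This value is attained when the PU uses only carrier 1, with $y_{11}=r-1$.

By (3), $\psi(r-1)\le\Lambda/r$. Letting $r\to\infty$ gives $\rho_1^{\rm det}=B$.

For $r\le1/B$, the first case gives at most $1/r$ and is excluded from $\varepsilon$-equilibria for small $\varepsilon$. This proves the claims about $V_n^{\rm det}$. Since $B\le1/(1+\gamma^*)$, we may take $r=1/B$, and so $\rho_2^{\rm det}\le B$.

The SINR in the definition of $B$ is below $1/\gamma^*$. Hence $B\le\psi(1/\gamma^*)/(1+\gamma^*)\le\lambda f(1/\gamma^*)$. For $f_M$, use $x/(1+x)\le1-e^{-x}\le x$, and take $q=1$ for the lower bound. Then
$$(2+2\gamma^*)^{-M}\le B\le\lambda(\gamma^*)^{-M},$$
and (5) completes the proof. ∎

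### C. Proof of Proposition 6

*Upper bound on $\rho_2$.* Put $A=\gamma^*(1+\gamma^*)\ln\gamma^*$. Let carrier 1 be best for both users, with $r_1=1+\gamma^*$ and $r_2=A/J$. For large $M$, Proposition 5(b) gives
$$V_1\ge\frac{\ln\big((1+\gamma^*)\ln\gamma^*\big)}{(1+\gamma^*)\ln\gamma^*}>\frac1{1+\gamma^*}.$$
Every outcome with $y_{21}>0$ has $\bar v_1\le1/(1+\gamma^*)$. So, for small $\varepsilon$, every $\varepsilon$-equilibrium has $y_{21}=0$ and $\bar v_2\le J/A$. Now apply (5).

*Lower bound on $\rho_2$.* Fix arbitrary gains, and label the carriers so that $w_{21}=1$. The PU can obtain $w_{12}$ by using carrier 2 alone. Hence $V_1\ge\max\{w_{12},\rho_1\}$. Take an $\varepsilon$-equilibrium and put $s=\bar v_2$.

Suppose first that $y_{22}>0$. Then $y_{22}\ge\gamma^*$, so the PU's carrier-2 term $w_{12}h(y_{12},Z_{12})$ is at most $V_1/(1+\gamma^*)$. By (2) and (7), $V_1-\varepsilon\le\delta(\Lambda s)+V_1/(1+\gamma^*)$. Therefore
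$$\delta(\Lambda s)\ge\frac{\gamma^*\rho_1}{1+\gamma^*}-\varepsilon.\tag{10}$$

Suppose next that $y_{22}=0$. Then $y_{21}\ge\gamma^*$, so in every slot $v_1\le m:=\max\{1/(1+\gamma^*),w_{12}\}$. By (1), we also have $v_1y_{11}\le2\lambda$. Thus $v_1Z_{21}\le2\Lambda$, and
$$v_1\le m\min\{1,\,2\Lambda(1+\gamma^*)/Z_{21}\}.$$
By (9) and $V_1\ge\max\{w_{12},\rho_1\}$, we have $V_1/m\ge(1+\gamma^*)\rho_1$. Applying (6) gives
$$\delta\big(2\Lambda(1+\gamma^*)s\big)\ge(1+\gamma^*)(\rho_1-\varepsilon).\tag{11}$$

Neither bound depends on the gains. Let $\varepsilon\to0$, and recall that $\rho_1\sim1/\gamma^*$. Since $\delta^{-1}(t)\sim t/\ln(1/t)$ as $t\to0$, (10) gives $s\ge(1-o(1))/((\gamma^*)^2\ln\gamma^*)$. Inequality (11) gives the stronger bound $s\ge(1-o(1))/(2(\gamma^*)^2)$. This proves the formula for $\rho_2$.

*Price of anarchy.* The optimal total utility lies between $U_2$ and $U_1+U_2$. So the price of anarchy is at most $1/\min\{\rho_1,\rho_2\}$, which equals $1/\rho_2$ for large $M$.

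Multiplying all the SU's gains by a constant leaves the normalized game unchanged and makes $U_2/U_1$ arbitrarily large. So the price of anarchy is at least $1/\rho_2$. The same scaling gives $1/\rho_2^{\rm det}\ge1/B$ in the deterministic game. ∎

### D. Proof of Proposition 7

Write $y_n=y_{n1}$ and $Z_n=Z_{n1}$ for the SUs.

**Part (a).** Suppose that in an independent outcome every SU uses carrier 1 almost surely. Let $m$ be the smallest essential infimum of the $y_n$. Since $N\ge2$, every SU has $Z_n\ge1+m$ almost surely. Proposition 1 gives $y_n\ge\gamma^*(1+m)>m$ for all SUs, which contradicts the definition of $m$.

Some SU therefore has a best response that avoids carrier 1. Its optimal utility is at most $1/r$, and (8) gives the upper bound.

For the lower bound, use the uniform power of Proposition 5(b), and put SU $n$ alone on carrier $n$ with power $\gamma^*$. Each SU obtains $1/r$ and cannot do better.

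**Part (b).** Let $\mathbb E_n$ and $\mathbb P_n$ denote conditioning on the vector recommended to SU $n$. Put $S_n=\mathbb E_nv_n$ and $\xi_n=y_n/Z_n$. Proposition 1 applies conditionally.

Say that SU $n$ *wins* if $\xi_n>\theta$. Since $\theta>1$, at most one SU wins. Let $W$ be the winner's power, with $W=\infty$ if there is none. Then $W>1$. Put
$$F(t)=\mathbb P(W\le t),\qquad I(t)=\mathbb E[W^{-1};W\le t]=\frac{F(t)}t+\int_0^t\frac{F(x)}{x^2}\,dx.$$

*Step 1: utility on carrier 1 comes from winning.* If $y_n=0$, then $S_n\le1/r$. If $y_n>0$, then $S_n=\lambda\,\mathbb E_nf(\xi_n)/y_n$. Doubling the power is not profitable, so $\mathbb E_nf(2\xi_n)\le2\,\mathbb E_nf(\xi_n)$. For $x\le\theta$,
$$f(2x)=(1+e^{-x})^Mf(x)\ge(1+Me^{-\theta})f(x)=4f(x).$$
Hence $\mathbb E_n[f(\xi_n);\xi_n\le\theta]\le\frac12\mathbb E_nf(\xi_n)$, and so $S_n\le2\lambda\,\mathbb P_n(n\text{ wins})/y_n$. Taking expectations gives
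$$\sum_{n\ge2}\mathbb E[S_n;\,y_n\le t]\le\frac Nr+2\lambda I(t),\qquad \bar v_n\le\frac1r+2\lambda\,\mathbb E W^{-1}.\tag{12}$$

*Step 2: a recursion.* If $W\le t$, the winner's noise plus interference is at most $t/\theta$. Since $N\ge2$, some other SU $n$ then has $y_n\le t/\theta$ and $Z_n\le2t$. Item 3 of Proposition 1 gives $\mathbb P_n(Z_n\le2t)\le2tS_n$. A union bound and (12) yield
$$F(t)\le\frac{2Nt}r+4\lambda t\,I(t/\theta).\tag{13}$$

*Step 3: solving the recursion.* We have $\theta^{\beta-1}=16\lambda$. Also $\beta\ge2$, because $\lambda>\ln M>\theta$. Put $c=4N/r$. We claim that $F(t)\le ct^\beta$ for all $t>0$.

This holds for $t\le1$, where $F$ vanishes. Suppose it holds up to $\theta^j$, and let $\theta^j<t\le\theta^{j+1}$. Then $I(t/\theta)\le2c(t/\theta)^{\beta-1}$, so (13) gives
$$F(t)\le\frac{ct}2+8\lambda\theta^{1-\beta}ct^\beta=\frac{ct}2+\frac{ct^\beta}2\le ct^\beta.$$
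The claim follows by induction. Consequently,
$$\mathbb EW^{-1}\le\int_0^\infty\frac{\min\{1,cx^\beta\}}{x^2}\,dx\le2c^{1/\beta},$$
and (12) gives $\bar v_n\le s_r$. Averaging item 3 of Proposition 1 over the recommendation gives $\mathbb P(Z_n\le t)\le s_rt$. The PU's bound now follows from (8).

**Part (c).** By (5), $\beta\to2$ as $M\to\infty$. Part (b) gives $V^{\rm med}(r)=O(r^{-1/\beta}\ln r)$ for fixed $M$ and $N$, which proves the upper bound.

For the lower bound, put $b=b_0$, $z=1+Nb(1+b)$ and $a=1/(z+1-\lambda)$. Let $x\in[\gamma^*,b)$ be a maximizer in Proposition 3. Define
$$\Gamma=\frac{z+x}{1+x}\ge1+Nb,\qquad \kappa=\frac{z-\lambda}{N-1},\qquad \alpha=\frac{\ln\Gamma}{\ln\kappa}.$$
By (5), $\Gamma\sim N\ln M$ and $\kappa\sim\frac N{N-1}\ln^2M$. Take $M$ so large that $\kappa\ge2$ and $\alpha<\min\{1,\frac12+\eta\}$. Put $L=\lfloor\ln r/\ln\kappa\rfloor$, so that $\Gamma^L\le r^\alpha$ and $r<\kappa^{L+1}$.

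The recommendation *level $j$* means using only carrier 1, with power $x\Gamma^j$. The recommendation *out* tells SU $n$ to use only carrier $n$, with power $\gamma^*$. The PU uses only carrier 1. It draws one of the following states, with probability proportional to its weight.

| State | Weight | Recommendations | PU's power |
|---|---|---|---|
| $\ast$ | $2r$ | all SUs out | $2r$ |
| $0$ | $1$ | one SU at level $0$, the others out | $0$ |
| $j=1,\dots,L$ | $\kappa^j$ | one SU at level $j$, the others at level $j-1$ | $\Gamma^j-1-(N-1)x\Gamma^{j-1}$ |
| $L+1$ | $\frac{N-1}N\kappa^{L+1}$ | all SUs at level $L$ | $Q=(z-(N-1)x)\Gamma^L-1$ |

In states $0,\dots,L$, the distinguished SU is chosen uniformly. The PU's powers in these states are nonnegative because $\Gamma\ge1+Nb$. In the last state,
$$z\Gamma^L\ge Q\ge b(1+Nb)\Gamma^L\ge\gamma^*(1+Nx\Gamma^L).\tag{14}$$

*An SU at level $j$ obeys.* With weight $\kappa^j/N$, it is the distinguished SU of state $j$ and faces $Z_n=\Gamma^j$. With weight $\kappa^{j+1}(N-1)/N$, it is in state $j+1$. For $j<L$ it then faces
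$$Z_n=(1+x)\Gamma^{j+1}-x\Gamma^j=z\Gamma^j,$$
and for $j=L$ it faces $z\Gamma^L$ by the choice of $Q$.

The odds are $1:(z-\lambda)$, so the first case has conditional probability $a$. By (4) and Proposition 3, the power $x\Gamma^j$ is optimal on carrier 1. It yields more than $a\Gamma^{-j}\ge ar^{-\alpha}$. For large $r$ this exceeds $1/r$, the most that any other carrier offers.

*An SU told to stay out obeys.* State $0$ has conditional probability at most $1/(2r)$, and otherwise the state is $\ast$. Carrier 1 therefore offers at most $1/(2r)+1/(1+2r)<1/r$. The SU's own carrier gives exactly $1/r$, and no other carrier gives more.

By (2), deviations to several carriers at once do not help either. The construction is therefore a mediated outcome.

*The PU's utility.* The total weight is at most $2r+2\kappa^{L+1}\le4\kappa^{L+1}$, so state $L+1$ has probability at least $1/8$. In that state, (4) and (14) give $v_1\ge\gamma^*/Q$. Hence
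$$V^{\rm med}(r)\ge\frac{\gamma^*}{8z}\,r^{-\alpha}\ge r^{-1/2-\eta}$$
for all sufficiently large $r$. ∎
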